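\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\wh}{\widehat}
\newcommand{\deq}{\triangleq}
\newcommand{\off}{\mathrm{off}}
\newcommand{\on}{\mathrm{on}}

\title{Limits of Belief Compression for Dynamic Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In static inference, a Bayesian learner can forget almost all of its belief about the unknown model. In dynamic inference, where each estimate influences the next observation, the optimal learning rules of Xu and Guan take the entire belief as input. We determine how many bits of it are needed to stay within $\eps$ per round of those rules. Consider $n$ rounds, $S$ possible observations, $A$ possible values of the quantity of interest, and the zero--one loss. For offline learning, the worst case is $\Theta\big(S\log\binom{A+\lceil 1/\eps\rceil}{A}\big)$ bits when $n$ and $S$ are large enough. For online learning with a small fixed $\eps$, it is $(\Theta(n/d))^{d/2}$ bits, where $d=(S-1)(A-1)$. This is exponential in $SA$ already for $n=O(SA)$. We also settle the online growth rate for each stationary transition kernel. It is $n^{\kappa(A-1)/2}$, where $\kappa$ is the largest number of observations on one trajectory that the learner can either revisit forever or leave forever.
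\end{abstract}

\section{Introduction}
\subsection{Beliefs in dynamic inference}
In static inference, little of a Bayesian learner's belief matters to its performance. If it learns offline, it can keep the best estimate for each observation and discard the rest of the posterior. If it learns online for many rounds, it can discard the prior altogether, because the empirical frequencies soon serve as well.

Both shortcuts can fail in \emph{dynamic inference} \cite{Xu}, where the estimate made in one round changes the distribution of the next observation. An inaccurate estimate may be worth making if it leads to easier observations, so the learner needs to know how inaccurate it would be. An estimate may also lead to observations from which there is no way back. The learner must then judge them before it has any data on them.

Xu and Guan \cite{XG} derived the optimal offline and online Bayesian learning rules for this setting. Both are obtained by dynamic programming, with the current observation and the belief about the unknown model as the state. They note that these rules may be hard to compute unless the belief has a compact representation. This leaves open how compact a representation can be.

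\subsection{Belief compression for dynamic inference}
We answer this question with matching lower and upper bounds. A representation may encode the belief in any way, and the estimators that use it may have unlimited time and working memory. We only require that the inference loss over $n$ rounds exceed the optimum by at most $\eps n$. Let $S$ be the number of observations and $A$ the number of values of the quantity of interest, and take the zero--one loss.

For offline learning (Section~\ref{sec:off}), it is enough to round the predictive distribution at each observation to multiples of about $\eps$. We construct stationary problems on which no representation improves on this by more than a constant factor (Theorem~\ref{th:off}). With many possible estimates, the cost is of order $(S/\eps)\log A$ bits, compared with $S\log A$ bits in static inference.

For online learning (Section~\ref{sec:on}), no compact representation exists in general. With $d=(S-1)(A-1)$, a problem with deterministic transitions requires $(cn/d)^{d/2}$ bits. Conversely, for fixed $\eps$, $(Cn/d)^{d/2}$ bits suffice for all kernels, all bounded losses and all parametric families (Theorem~\ref{th:on}). Offline and online learning are therefore exponentially far apart. We then identify the exact exponent of $n$ for every stationary kernel (Theorem~\ref{th:class}). It depends on the kernel only through which transitions are possible. For example, with two observations and a binary quantity, a single irreversible estimate makes the answer $\Theta(\sqrt n)$ bits.

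\subsection{Relation to existing works}
Belief compression has mostly been studied as a means of planning. Poupart and Boutilier \cite{PB} seek linear compressions that preserve values, and Hsu, Lee and Rong \cite{HLR} bound the cost of planning by covering numbers of the belief space. The closest work in Bayesian reinforcement learning is that of Arumugam and Singh \cite{AS}, who cover the simplex of beliefs over a finite parameter set in total variation. Such a cover gives an upper bound that grows with the number of parameter values. Our bounds do not depend on that number, and the lower bounds apply to every representation.

Two other lines of work measure related resources. Arumugam and Van Roy \cite{AVR} use rate--distortion theory to compress a sampled environment. Kutay, Eryilmaz and Shroff \cite{KES} bound the loss caused by limiting the memory of a controller in a given partially observed problem. We leave the memory unrestricted and limit what the learner retains of its initial belief.

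In static statistics, Hayashi and Tan \cite{HT} show that an approximately sufficient statistic for $n$ samples from a regular $d$-parameter family needs about $n^{d/2}$ values. This is the nearest precedent for the form of our online exponent. Here the sampling is controlled, and the task is to find which parameters contribute to the exponent.

Several tools are borrowed. The offline upper bound is the usual rounding of a model, which is used in \cite{WDYK} to build nets of policies. The offline lower bound elicits a probability through a sweep of prices, an idea found in Savage \cite{Savage}. The online lower bound embeds the index problem of one-way communication \cite{KNR}. The online upper bound uses a square-root grid on the simplex, as in divergence covering \cite{Tang}, and a local truncation of the Hoeffding expansion \cite{Hoeffding}, in the spirit of local moment matching \cite{HJW}. Our classification of observations comes from the end components of a Markov decision process (MDP) \cite{dA}.

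\section{Overview of learning for dynamic inference}\label{sec:overview}
\subsection{Problem formulation}
A \emph{problem} consists of a horizon $n$, finite sets $\sX,\sY,\wh\sY$, an initial distribution $P_{X_1}$, known kernels $K_{X_{i+1}|X_i,\wh Y_i}$, and a loss $\ell:\sX\times\sY\times\wh\sY\to[0,1]$. We write $S=|\sX|\ge2$ and $\sY=\{1,\dots,A\}$ with $A\ge2$. The problem is \emph{stationary} if one kernel $K$ is used in all rounds. It is \emph{zero--one} if $\wh\sY=\sY$ and $\ell(x,y,\hat y)=\I\{y\ne\hat y\}$.

A \emph{model} $w=(w_x)_{x\in\sX}$ assigns a distribution on $\sY$ to each observation. In round $i$, the learner sees $X_i$ and makes an estimate $\wh Y_i$ of a fresh quantity $Y_i\sim w_{X_i}$. The next observation is drawn from the kernel, independently of $Y_i$. An \emph{offline strategy} $\psi$ sets $\wh Y_i=\psi_i(X^i)$. An \emph{online strategy} also sees the past quantities and sets $\wh Y_i=\psi_i(X^i,Y^{i-1})$.

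A \emph{belief} $\pi$ is a distribution over models. A distribution on any parameter space induces one. In offline learning $\pi$ is the posterior given the training data, and in online learning it is the belief held before the first round. The inference loss is
\begin{align*}
J(\psi,w)\deq\E_w\Big[\sum_{i=1}^n\ell(X_i,Y_i,\wh Y_i)\Big],\qquad
J(\psi,\pi)\deq\int J(\psi,w)\,\pi({\rm d}w).
\end{align*}
Its minima over offline and online strategies are denoted by $J^*_\off(\pi)$ and $J^*_\on(\pi)$. These are the losses of the rules in \cite[Theorems 3 and 6]{XG}.

When $w$ is known, the problem is an MDP. The minimum loss-to-go $V_i(w,x)$ from observation $x$ in round $i$ is then attained by a Markov strategy, and seeing past quantities does not reduce it \cite{Xu}. We set $V_{n+1}=0$. Let $\|w-w'\|$ be the largest total variation distance between $w_x$ and $w'_x$ over $x\in\sX$. Under an offline strategy the law of $(X^n,\wh Y^n)$ does not depend on the model. Hence, for every offline strategy $\psi$,
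\begin{align}\label{eq:lip}
|J(\psi,w)-J(\psi,w')|\le n\|w-w'\|,\qquad |V_i(w,x)-V_i(w',x)|\le n\|w-w'\|.
\end{align}

Logarithms are to base 2. The letters $c$ and $C$ denote positive universal constants, which may change between occurrences and which we do not optimize.

\subsection{Description length of the belief}
A learner that replaces its belief by a $b$-bit string can follow at most $2^b$ different strategies, however it later updates that string. Conversely, a list of $2^b$ strategies yields a $b$-bit representation, namely the index of the best strategy on the list. This leads to the following definition.

\begin{definition}
Fix a problem and $0<\eps<1$. The offline description length $B_\off(\eps)$ is the minimum of $\log|\Psi|$ over all sets $\Psi$ of offline strategies such that
\begin{align*}
\min_{\psi\in\Psi}J(\psi,\pi)\le J^*_\off(\pi)+\eps n\qquad\text{for every belief }\pi.
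\end{align*}
The online description length $B_\on(\eps)$ is defined in the same way, with online strategies and $J^*_\on$.
\end{definition}

The definition counts all the information that is specific to the belief. For instance, an online posterior is determined by the prior and a table of counts, but the prior must then be stored too. Our lower bounds are proved for a random belief and in terms of mutual information. They therefore also cover randomized representations that are only required to perform well on average.

\section{Belief compression in offline learning}\label{sec:off}
The loss of an offline strategy depends on $\pi$ only through the predictive model $\int w\,\pi({\rm d}w)$. If the kernels ignore the estimates, then in a zero--one problem it is enough to know the mode of each predictive distribution, and $B_\off(\eps)\le S\log A$. We show that a stationary kernel can force the learner to know many of the predictive probabilities, each to a prescribed precision.

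\subsection{Construction of hard problems}
\subsubsection{Time-varying bonuses from a stationary kernel}
Suppose that an estimate sends the learner, with probability $1/n$, into a region where the loss over the remaining $t$ rounds is $t/4-n\beta(t)$. In effect, that estimate earns a bonus $\beta(t)$. The first lemma provides bonuses that are concentrated on short time intervals.

\begin{lemma}\label{lm:clock}
Let $1\le h\le M\le n$ be integers. Let $q=M/n$, $\xi_t\sim{\rm Binomial}(t,q)$, $\Lambda(z)=(h-|z|)_+$, and
\begin{align*}
\beta_u(t)\deq\frac{\E[\Lambda(\xi_t-u)]}{8M}.
\end{align*}
There is a closed set of $2(M+1)$ observations, with fixed distributions of the quantity and a stationary kernel that ignores the estimates, having the following property. For each integer $u\in[h,M-h]$ there is a starting distribution $\rho_u$ from which the minimum zero--one loss over $t$ rounds is $t/4-n\beta_u(t)$, for every $t\ge0$. There is also a starting distribution $\rho_\emptyset$ from which it is $t/4$.
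\end{lemma}
Appendix~\ref{ap:clock} contains the proof. We call these observations the \emph{clock}.

\subsubsection{Recovering the model from a strategy}
We use the bonuses to create $k$ time windows. In each window, a reference estimate competes with $g$ candidates. One candidate is more likely to be correct than the others, by one of $L$ possible amounts. The bonus of the reference rises during the window. A good strategy must first use the right candidate and then switch to the reference at the right time, so it reveals both the candidate and the amount.

\begin{lemma}\label{lm:off}
Let $k,g\ge1$ and $L\ge2$ be integers with
\begin{align*}
k(g+1)\le A,\qquad n\ge128kL,\qquad S\ge2^{19}k^2,\qquad \eps kL^2\le2^{-25}.
\end{align*}
There are a stationary zero--one problem and a random model $W$ with finitely many values such that the following holds. If $T$ is jointly distributed with $W$ and selects an offline strategy $\psi_T$ with $\E[J(\psi_T,W)]\le\E[J^*_\off(\delta_W)]+\eps n$, then
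\begin{align*}
I(W;T)\ge\frac{Sk}{8}\log(gL).
\end{align*}
In particular, $B_\off(\eps)$ is at least the right side.
\end{lemma}
The construction and its analysis are in Appendix~\ref{ap:lmoff}.

\subsection{Minimum description length}
Optimizing $k$, $g$ and $L$ gives a lower bound that matches rounding.

\begin{theorem}\label{th:off}
Let $0<\eps\le1/8$ and $N=\lceil1/\eps\rceil$. Every zero--one problem satisfies
\begin{align*}
B_\off(\eps)\le S\log\binom{A+N}{A}.
\end{align*}
If $n\ge N$ and $S\ge2^{19}\min\{A,N\}^2$, then some stationary zero--one problem satisfies
\begin{align*}
B_\off(\eps)\ge c\,S\log\binom{A+N}{A}.
\end{align*}
\end{theorem}
See Appendix~\ref{ap:thoff} for the proof. The condition on $n$ says that at least one extra mistake is tolerated. The condition on $S$ leaves room for the clock. Under these conditions, the worst case is $\Theta(S\log(1/\eps))$ bits for a binary quantity and $\Theta((S/\eps)\log A)$ bits when $A\ge\eps^{-2}$. The hard kernel depends on $n$, but the number of bits does not.

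\section{Belief compression in online learning}\label{sec:on}
An online learner can use data from one observation to predict the quantity at another. Its belief specifies how to do so, and this makes the belief much more expensive to describe. The expense is governed by how often the observations can be revisited.

Given a stationary kernel, draw an edge from $x$ to $x'$ if $K(x'|x,\hat y)>0$ for some $\hat y$.

\begin{definition}
An observation $x$ is \emph{terminal} if every observation reachable from $x$ in this graph can reach $x$. A non-terminal observation is \emph{renewable} if some strategy started there returns to it with probability one, given unlimited time. All other observations are \emph{fleeting}. We denote by $\kappa$ the largest number of distinct renewable observations on a directed walk that starts in the support of $P_{X_1}$.
\end{definition}

The terminal observations form closed, strongly connected classes, and one of these classes is reachable from every observation. Thus $0\le\kappa\le S-1$. If the kernel ignores the estimates, then $\kappa=0$.

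We use two standard facts. In a finite MDP, the maximum probability of hitting a set is attained by a stationary deterministic rule \cite[Section 10.6.1]{BK}. In a finite Markov chain, a hitting time that is almost surely finite has a finite mean. Splitting an observation into a source and a target shows that these facts also apply to returns. They have three consequences.
\begin{itemize}
\item[(F1)] Each renewable observation has a rule $\sigma:\sX\to\wh\sY$ that returns to it in finite expected time.
\item[(F2)] There is $\rho<1$ such that no strategy returns to a fleeting observation with probability greater than $\rho$.
\item[(F3)] The terminal set can be reached from anywhere in finite expected time. Within a terminal class, so can each of its observations.
\end{itemize}
For (F3), always choose an estimate under which the graph distance to the target can decrease.

\subsection{Lower bound via a lookup table}
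By sampling renewable observations for a small fraction of the horizon, the learner can determine their distributions to precision of order $n^{-1/2}$. We treat these distributions as an address. The belief holds one bit for each address, which says whether the terminal observations are easy or hard. The learner needs this bit to decide whether to leave, and it cannot test the bit without leaving.

A \emph{survey} is a rule for choosing estimates from the first round until a stopping time, without looking at the revealed quantities.

\begin{lemma}\label{lm:table}
In a stationary zero--one problem, let $\sR$ be a nonempty set of renewable observations and let $x^*\in\sR$. Let $m\ge1$ be an integer, $0<p\le1$ and $\eta=p/64$. Suppose that
\begin{enumerate}
\item some survey of expected length at most $\eta n$ succeeds with probability $p$, where a successful survey has collected $m$ quantities at every $x\in\sR$ and ends at $x^*$;
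\item from every observation, the terminal set can be reached in at most $\eta n$ rounds in expectation.
\end{enumerate}
Then there is a random belief $\pi_\Theta$ with the following property. If a possibly randomized function $T$ of $\Theta$ selects an online strategy $\psi_T$ with $\E[J(\psi_T,\pi_\Theta)]\le\E[J^*_\on(\pi_\Theta)]+pn/32$, then
\begin{align*}
I(\Theta;T)\ge\frac{p^2}{256}\Big(\frac{\eta^3m}{25(A-1)}\Big)^{|\sR|(A-1)/2}.
\end{align*}
In particular, $B_\on(\eps)$ is at least the right side for every $\eps\le p/32$.
\end{lemma}
We prove this in Appendix~\ref{ap:table}.

\subsection{Upper bound via low-dimensional approximation}
\subsubsection{Approximate dimension of the data distributions}
We generate the quantities in advance. For each $x$, draw a \emph{stack} $Y_{x,1},Y_{x,2},\dots$ of independent samples from $w_x$, and let the $j$th visit to $x$ use $Y_{x,j}$. The randomness of the transitions is independent of the stacks.

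An \emph{allocation} is an integer vector $\mm=(m_x)_{x\in\sX}$ with all $m_x\ge A$. Let $P_w^{\mm}$ be the joint law of the first $m_x$ entries of each stack $x$, a distribution on $\Omega_{\mm}=\prod_x\sY^{m_x}$. Define
\begin{align*}
D(\mm)\deq\prod_{x\in\sX}\Big(\frac{m_x}{A}\Big)^{(A-1)/2}.
\end{align*}

\begin{lemma}\label{lm:dim}
For every allocation $\mm$ and $0<\eta<1$, there is a linear subspace of $\R^{\Omega_{\mm}}$ of dimension at most $C^{SA}\eta^{-2}D(\mm)$ whose $\ell_1$ distance from every $P_w^{\mm}$ is at most $\eta$.
\end{lemma}
The proof, in Appendix~\ref{ap:dim}, places a coarse grid on the models and expands the likelihood around each grid point. The laws within one grid cell need not be close to each other. Allowing such large cells is what gives the correct dependence on $S$ and $A$.

\subsubsection{From approximate dimension to a list of strategies}
A strategy chooses its sample sizes adaptively. We handle this by splitting its loss among a few allocations.

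\begin{lemma}\label{lm:code}
Let $\cM$ be a finite set of allocations. Suppose that for every online strategy $\psi$ there are an online strategy $\psi^+$ and functions $g_{\psi,\mm}:\Omega_{\mm}\to[0,1]$, $\mm\in\cM$, such that $F_\psi(w)\deq n\sum_{\mm\in\cM}\E_w[g_{\psi,\mm}]$ satisfies
\begin{align}\label{eq:sandwich}
J(\psi^+,w)-\frac{\eps n}{4}\le F_\psi(w)\le J(\psi,w)+\frac{\eps n}{4}\qquad\text{for all }w.
\end{align}
Then $B_\on(\eps)\le C^{SA}(|\cM|/\eps)^3\sum_{\mm\in\cM}D(\mm)$.
\end{lemma}
This is shown in Appendix~\ref{ap:code}. In both of our applications, $\psi^+$ follows $\psi$ until the belief has ceased to be useful, and then relies on empirical frequencies.

\subsection{Minimum description length}
\subsubsection{Worst-case problems}
The belief ceases to be useful once every observation has been sampled a certain number of times, which does not depend on $n$. Until then, at most $S-1$ observations have been sampled heavily. The lookup table shows that all $S-1$ of them can matter.

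\begin{theorem}\label{th:on}
Let $d=(S-1)(A-1)$, $n\ge64SA$ and $0<\eps\le1/32$. Every problem, stationary or not, satisfies
\begin{align*}
B_\on(\eps)\le\eps^{-(A+2)}\Big(\frac{Cn}{d}\Big)^{d/2}.
\end{align*}
There is a stationary zero--one problem, with a deterministic kernel that depends only on $S$ and $A$, for which
\begin{align*}
B_\on(\eps)\ge\Big(\frac{cn}{d}\Big)^{d/2}.
\end{align*}
\end{theorem}
Both bounds are derived in Appendix~\ref{ap:thon}. For comparison, tabulating the optimal rule of \cite{XG} over all count vectors takes order $n^{SA}$ entries for fixed $S$ and $A$. Taking $n$ to be a large multiple of $SA$, and using Theorem~\ref{th:off}, separates the two kinds of learning.

\begin{corollary}
For all $S,A\ge2$, there is a stationary zero--one problem with deterministic transitions and $n\le CSA$ rounds such that
\begin{align*}
B_\off(1/32)\le32S\log(A+1)\qquad\text{and}\qquad B_\on(1/32)\ge2^{(S-1)(A-1)}.
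\end{align*}
\end{corollary}

\subsubsection{The exponent of each stationary kernel}
For a given kernel, neither terminal nor fleeting observations contribute to the exponent. In a terminal class the learner can start afresh at little cost, and a fleeting observation is sampled too rarely to serve as a long address. Renewable observations contribute jointly only if one trajectory can contain them all.

\begin{theorem}\label{th:class}
Fix the alphabets, $P_{X_1}$ and a stationary kernel $K$, and let $n\to\infty$. For every loss with values in $[0,1]$ and every fixed $\eps\in(0,1)$,
\begin{align*}
B_\on(\eps)=O\big(n^{\kappa(A-1)/2}\big).
\end{align*}
If the loss is zero--one and $\kappa\ge1$, there is $\eps_0>0$ such that for every fixed $\eps\le\eps_0$,
\begin{align*}
B_\on(\eps)=\Theta\big(n^{\kappa(A-1)/2}\big).
\end{align*}
The implied constants may depend on everything except $n$.
\end{theorem}
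Appendix~\ref{ap:class} gives the proof. For the zero--one loss, the description length therefore stays bounded at every fixed tolerance exactly when no renewable observation can be reached. Otherwise, at small tolerances, it grows at least as fast as $\sqrt n$. The optimal dependence of the online bounds on $\eps$ is not determined here.

\appendix

\section{Proof of Lemma~\ref{lm:clock}}\label{ap:clock}
The observations are the pairs $(e,u)\in\{0,1\}\times\{0,\dots,M\}$. In each round, a positive counter $u$ decreases by one with probability $q$, and nothing else changes. Call $(0,u)$ \emph{easy} when $u>0$, and call $(1,0)$ easy. The other observations are \emph{hard}. The quantity equals $1$ at an easy observation and is uniform on $\{1,2\}$ at a hard one. The estimate $1$ is always optimal, with expected loss $0$ or $1/2$ respectively.

From $(0,u)$, the expected number of easy rounds among the first $t$ is
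\begin{align*}
\sum_{s=0}^{t-1}\PP[\xi_s<u]=\frac{\E[\min\{\xi_t,u\}]}{q}.
\end{align*}
From $(1,u)$ it is $t$ minus this number, which equals $\E[(\xi_t-u)_+]/q$. Set
\begin{align*}
\rho_u=\tfrac14\delta_{(1,u-h)}+\tfrac12\delta_{(0,u)}+\tfrac14\delta_{(1,u+h)}.
\end{align*}
For every real $z$,
\begin{align*}
\tfrac14(z-u+h)_++\tfrac12\min\{z,u\}+\tfrac14(z-u-h)_+=\tfrac12z+\tfrac14\Lambda(z-u).
\end{align*}
The expected number of easy rounds from $\rho_u$ is therefore $t/2+\E[\Lambda(\xi_t-u)]/(4q)$, and the loss is $t/4-n\beta_u(t)$. For the last claim, take $\rho_\emptyset=\frac12\delta_{(0,0)}+\frac12\delta_{(1,0)}$.

\section{Proof of Lemma~\ref{lm:off}}\label{ap:lmoff}
\paragraph{The kernel.}
Take the clock of Lemma~\ref{lm:clock} with
\begin{align*}
M=\min\{n,2^{16}k^2\},\qquad h=\lfloor M/(3k)\rfloor,
\end{align*}
and put $\gamma=h/(128M)$. Since $M\ge256k$, we have $h\ge M/(4k)$. For $t\le n$, the standard deviation of $\xi_t$ is at most $h/64$. Indeed, it is zero if $M=n$, and otherwise it is at most $\sqrt M=256k$ while $h\ge2^{14}k$.

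The observations outside the clock are called \emph{working} observations. Their number is $s=S-2(M+1)\ge S/2$, and $X_1$ is uniform on them. Form $k$ disjoint groups of estimates, each with $g$ \emph{candidates} and one \emph{reference}. A working observation repeats with probability $1-1/n$. With probability $1/n$ the process enters the clock, according to
\begin{itemize}
\item $\rho_{(2j-1)h}$, if the estimate is a candidate of group $j$;
\item $\rho_{2jh}$, if it is the reference of group $j$;
\item $\rho_\emptyset$, if it belongs to no group.
\end{itemize}
These distributions exist because $(2k+1)h\le M$. Write $\beta^a(t)$ for the corresponding bonus of the estimate $a$, which is zero in the third case.

\paragraph{The windows.}
Window $j$ is the set of integers $t$ with $qt-(2j-1)h\in[5h/8,3h/4]$. The $k$ windows are disjoint subsets of $[0,2n/3]$. As $\Lambda$ is 1-Lipschitz, $\beta_u(t)$ is within $\gamma/4$ of $\Lambda(qt-u)/(8M)$. In window $j$, the latter number lies in $[10\gamma,12\gamma]$ for the reference of group $j$ and in $[4\gamma,6\gamma]$ for its candidates. It is zero for the other groups. Thus, in window $j$,
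\begin{align}\label{eq:range}
H_j(t)\deq\beta_{2jh}(t)-\beta_{(2j-1)h}(t)\in[3.5\gamma,\,8.5\gamma].
\end{align}

The function $z\mapsto\Lambda(z-2jh)-\Lambda(z-(2j-1)h)$ has forward increment $2$ at the integers in $[(2j-1)h,2jh)$ and at least $-1$ at all other integers. For $t$ in window $j$, Chebyshev's inequality places $\xi_t$ in that interval with probability at least $255/256$. Hence
\begin{align}\label{eq:slope}
H_j(t+1)-H_j(t)\ge\frac{q}{8M}=\frac1{8n}.
\end{align}

The real interval that defines a window has length $16\gamma n\ge n/(32k)$. Let $r=\lfloor n/(64kL)\rfloor$. Then $r\ge2$ and $r\ge n/(128kL)$, and window $j$ contains integers $t_{j,l}=t_{j,0}+lr$ for $l=0,\dots,L$. Since $2r\le Lr\le16\gamma n$, we also have $r/(8n)\le\gamma$. Set $\theta_{j,l}=H_j(t_{j,l})$.

\paragraph{The model.}
For each working $x$ and each $j$, independently draw a uniform \emph{symbol} $\omega_{x,j}=(b_{x,j},l_{x,j})$. Here $b_{x,j}$ is a candidate of group $j$ and $l_{x,j}\in\{1,\dots,L\}$. Let
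\begin{align*}
W_x(a)=\alpha_x+\sum_{j=1}^k\theta_{j,l_{x,j}}\I\{a=b_{x,j}\},
\end{align*}
where $\alpha_x$ makes the total mass one. We have $\alpha_x\ge0$ because $8.5\gamma k\le1$. By \eqref{eq:range} and \eqref{eq:slope}, $W$ determines all the symbols.

\paragraph{The excess loss.}
While the process stays at a working $x$, an offline strategy $\psi$ makes an estimate $a_{x,t}$ that depends only on $x$ and the number $t=n-i$ of later rounds. By Lemma~\ref{lm:clock},
\begin{align*}
J(\psi,W)\ge\frac1s\sum_x\sum_{t=0}^{n-1}\Big(1-\frac1n\Big)^{n-1-t}\Big[1+\frac{t}{4n}-W_x(a_{x,t})-\beta^{a_{x,t}}(t)\Big],
\end{align*}
with equality if $\psi$ always estimates $1$ in the clock. Call $W_x(a)-\alpha_x+\beta^a(t)$ the \emph{score} of $a$. An optimal strategy maximizes the score for each $(x,t)$ separately. The weights $(1-1/n)^{n-1-t}$ are at least $1/e$. So $J(\psi,W)-J^*_\off(\delta_W)$ is at least $1/(es)$ times the sum, over $(x,t)$, of the shortfall of $a_{x,t}$ from the best score.

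Fix $x$, a time $t$ in window $j$, and the symbol $\omega_{x,j}=\omega=(b,l)$. The reference of group $j$ scores at least $9.75\gamma$. An estimate outside the group scores at most $8.5\gamma+0.25\gamma$. A candidate other than $b$ scores $H_j(t)$ less than the reference, and $b$ scores $H_j(t)-\theta_{j,l}$ less. The shortfall of $a$ is therefore at least
\begin{align*}
R_\omega(t,a)\deq\begin{cases}
(\theta_{j,l}-H_j(t))_+&\text{if $a$ is the reference of group $j$},\\
(H_j(t)-\theta_{j,l})_+&\text{if }a=b,\\
\gamma&\text{otherwise.}
\end{cases}
\end{align*}

\paragraph{Decoding.}
Let $\omega=(b,l)$ and $\omega'=(b',l')$ be distinct symbols with $l\le l'$. For $t=t_{j,l'-1}+v$ with $0\le v\le r$, we claim that every estimate $a$ satisfies
\begin{align*}
R_\omega(t,a)+R_{\omega'}(t,a)\ge\frac{\min\{v,r-v\}}{8n}.
\end{align*}
If $a$ is the reference, \eqref{eq:slope} gives $R_{\omega'}(t,a)\ge(r-v)/(8n)$. If $a=b=b'$, then $l\le l'-1$, and \eqref{eq:slope} gives $R_\omega(t,a)\ge v/(8n)$. In every other case one of the two terms equals $\gamma\ge r/(8n)$. This proves the claim. The right side sums over $v$ to $\lfloor r^2/4\rfloor/(8n)\ge r^2/(40n)$.

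Given $\psi_T$, let $\hat\omega_{x,j}$ be a symbol $\omega$ that minimizes the sum of $R_\omega(t,a_{x,t})$ over window $j$. If $\hat\omega_{x,j}\ne\omega_{x,j}$, the sum for the true symbol is at least $r^2/(80n)$. Let $\bar p$ be the error probability averaged over the $sk$ symbols. Then
\begin{align*}
\eps n\ge\frac{kr^2\bar p}{80en}\ge\frac{n\bar p}{2^{22}kL^2},
\end{align*}
so $\bar p\le1/8$. The binary entropy of $1/8$ is below $0.55$, and $gL\ge2$. Independence of the symbols and Fano's inequality now give
\begin{align}\label{eq:fano}
I(W;T)\ge\sum_{x,j}I(\omega_{x,j};\hat\omega_{x,j})\ge sk\Big(\frac78\log(gL)-0.55\Big)\ge\frac{sk}{4}\log(gL).
\end{align}
Since $s\ge S/2$, this is the stated bound. To bound $B_\off(\eps)$, let $T$ index the best member of $\Psi$ for the belief $\delta_W$, and use $I(W;T)\le\log|\Psi|$.

\section{Proof of Theorem~\ref{th:off}}\label{ap:thoff}
\paragraph{Upper bound.}
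Round each predictive probability down to a multiple of $1/N$. At one observation, the result is specified by $A$ nonnegative integers with sum at most $N$, so there are $\binom{A+N}{A}$ possibilities. One minus the rounded probability exceeds the true expected loss of an estimate by a number in $[0,1/N]$. An optimal strategy for these rounded losses thus has excess loss at most $n/N\le\eps n$.

\paragraph{Lower bound.}
First let $\eps\le2^{-27}$. Put
\begin{align*}
N'=\lfloor2^{-27}/\eps\rfloor,\quad k=\min\{\lfloor A/2\rfloor,N'\},\quad g=\lfloor A/k\rfloor-1,\quad L=\big\lfloor2\sqrt{N'/k}\big\rfloor.
\end{align*}
Then $kL^2\le4N'$ and $128kL\le256N'\le n$, so Lemma~\ref{lm:off} applies. Let $\mu=\min\{A,N\}$ and $\lambda=\max\{A,N\}/\mu$. We have $c\mu\le k\le\mu$ and $gL\ge2$, and also
\begin{align*}
gL\ge\frac{A}{3k}\sqrt{\frac{N'}{k}}\ge c\sqrt\lambda.
\end{align*}
Consequently $k\log(gL)\ge c\mu\log(2e\lambda)\ge c\log\binom{A+N}{A}$.

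If $\eps>2^{-27}$, then $\log\binom{A+N}{A}\le N\log(A+1)\le C\log A$, and a static problem suffices. Let the $X_i$ be independent and uniform. Let the quantity at $x$ be a fixed symbol $\omega_x$, with these symbols independent and uniform on $\sY$. The optimal loss for a known model is zero. Given a strategy, decode $\omega_x$ by simulating it up to a uniformly random round, with the observation in that round set to $x$. The average decoding error equals the loss per round, which is at most $1/8$. As in \eqref{eq:fano}, we obtain $B_\off(\eps)\ge(S/4)\log A$.

\section{Proof of Lemma~\ref{lm:table}}\label{ap:table}
\paragraph{The addresses.}
Let $\sigma$ be the return rule of $x^*$ from (F1). Started at $x^*$, it almost surely never meets a terminal observation. Let $d'=|\sR|(A-1)$, and consider the cube
\begin{align*}
\Big[\frac{1/4-\eta}{A-1},\,\frac{1/4}{A-1}\Big]^{d'},
\end{align*}
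with coordinates indexed by the pairs $(x,y)$ such that $x\in\sR$ and $y\ne\sigma(x)$. Let $\sU$ be a maximal subset of the cube with pairwise Euclidean distances at least $r=\sqrt{|\sR|/(\eta m)}$. The balls of radius $r$ around its points cover the cube, and each has volume at most $(2\pi e r^2/d')^{d'/2}\le(25r^2/d')^{d'/2}$. Hence
\begin{align}\label{eq:pack}
|\sU|\ge\Big(\frac{\eta^2d'}{25(A-1)^2r^2}\Big)^{d'/2}=\Big(\frac{\eta^3m}{25(A-1)}\Big)^{d'/2}.
\end{align}

\paragraph{The beliefs.}
For $u\in\sU$ and $b\in\{0,1\}$, define a model $w(u,b)$ as follows.
\begin{itemize}
\item At a non-terminal $x$, each $y\ne\sigma(x)$ has probability $u_{x,y}$ if $x\in\sR$, and $1/(4(A-1))$ otherwise. The remaining mass is on $\sigma(x)$. The most accurate estimate is $\sigma(x)$, with expected loss in $[1/4-\eta,1/4]$.
\item At a terminal $x$, the quantity is $2$ with probability $b/2$ and is $1$ otherwise. No estimate is more accurate than $1$, whose expected loss is $b/2$.
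\end{itemize}
Let $\Theta$ be uniform on $\{0,1\}^{\sU}$, and let $U$ be uniform on $\sU$ and independent of $(\Theta,T)$. The belief $\pi_\theta$ is the law of $w(U,\theta(U))$.

\paragraph{The loss with the whole table.}
Let $\wh U$ be a point of $\sU$ nearest to the empirical frequencies of the first $m$ entries of the stacks in $\sR$. These frequencies have mean squared distance at most $|\sR|/(4m)$ from $U$. An error requires a distance of at least $r/2$, so $\PP[\wh U\ne U]\le\eta$.

Consider the following strategy. Run the survey. If it succeeds and $\Theta(\wh U)=1$, follow $\sigma$ from then on. Otherwise, travel to the terminal set and estimate $1$ from then on.

The survey and the travel cost at most $2\eta n$ in expectation. After them, the expected loss per round is $\Theta(U)/2$ if the survey failed. It is at most $\Theta(U)/4$ if the survey succeeded and $\wh U=U$, and it is at most $1/2$ in all cases. Success is independent of the fair bit $\Theta(U)$. Therefore
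\begin{align}\label{eq:informed}
\frac1n\E[J^*_\on(\pi_\Theta)]\le2\eta+\frac{1-p}{4}+\frac p8+\frac\eta2\le\frac14-\frac p8+3\eta.
\end{align}

\paragraph{The loss with a summary.}
Run $\psi_T$ on the model $w(U,\Theta(U))$. Let $\tau$ be the first round with a terminal observation, or $n+1$ if there is none. Since the terminal set is closed,
\begin{align*}
\E[J(\psi_T,\pi_\Theta)]
&\ge\E\Big[(\tau-1)\Big(\frac14-\eta\Big)+(n+1-\tau)\frac{\Theta(U)}2\Big]\\
&\ge n\Big(\frac14-\eta\Big)+\frac12\E\Big[(n+1-\tau)\Big(\Theta(U)-\frac12\Big)\Big].
\end{align*}
The distributions at non-terminal observations depend only on $U$. Thus $\tau$ is conditionally independent of $\Theta$ given $(T,U)$, and the last expectation is at least $-n\zeta$, where
\begin{align*}
\zeta\deq\frac1{|\sU|}\sum_{u\in\sU}\E\Big|\E[\Theta(u)|T]-\frac12\Big|
\le\frac1{|\sU|}\sum_{u\in\sU}\sqrt{I(\Theta(u);T)}\le\sqrt{\frac{I(\Theta;T)}{|\sU|}}.
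\end{align*}
The first inequality uses the inequalities of Pinsker and Jensen. The second uses concavity of the square root and independence of the bits of $\Theta$.

Comparing with \eqref{eq:informed} gives $p/32\ge p/8-4\eta-\zeta/2$. As $\eta=p/64$, this means $\zeta\ge p/16$. So $I(\Theta;T)\ge p^2|\sU|/256$, and \eqref{eq:pack} gives the stated bound. To bound $B_\on(\eps)$, let $T$ index the best member of $\Psi$ for $\pi_\Theta$.

\section{Proof of Lemma~\ref{lm:dim}}\label{ap:dim}
\paragraph{A grid on the simplex.}
Let $m\ge A$ and let $u$ be a distribution on $\sY$. Put $z_y=\lfloor\sqrt{mu_y}\rfloor+1$ and $q_y=z_y^2/\|z\|_2^2$. Square roots of vectors are taken coordinatewise. We have $\|z-\sqrt{mu}\|_2\le\sqrt A$ and
\begin{align}\label{eq:shell}
\sqrt m\le\|z\|_2\le\sqrt m+\sqrt A\le2\sqrt m.
\end{align}
It follows that $\sqrt{u_y}\le2\sqrt{q_y}$. Moreover, both $\sqrt u$ and $\sqrt q$ are within Euclidean distance $\sqrt{A/m}$ of $z/\sqrt m$. Hence
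\begin{align}\label{eq:chi}
\chi^2(u\|q)=\sum_y(\sqrt{u_y}-\sqrt{q_y})^2\,\frac{(\sqrt{u_y}+\sqrt{q_y})^2}{q_y}\le\frac{36A}{m}.
\end{align}

We count the possible vectors $z$. There are $A$ choices for the position of a largest coordinate. The other coordinates are positive integers with sum at most $2\sqrt{Am}$, which leaves at most
\begin{align*}
\binom{\lfloor2\sqrt{Am}\rfloor}{A-1}\le\big(4e\sqrt{m/A}\big)^{A-1}
\end{align*}
choices. Once these are fixed, \eqref{eq:shell} confines the square of the largest coordinate to an interval of length at most $3\sqrt{Am}$. That coordinate is at least $\sqrt{m/A}$, so it has at most $3A/2+1$ possible values. Altogether there are at most $C^A(m/A)^{(A-1)/2}$ grid points $q$.

Apply this to each $w_x$ with $m=m_x$. Every model $w$ is then assigned one of at most $C^{SA}D(\mm)$ grid models $q=(q_x)_{x\in\sX}$.

\paragraph{Expansion around a grid model.}
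For each index $\iota=(x,j)$ with $j\le m_x$, define a function on $\Omega_{\mm}$ by $f_\iota(y)=w_x(y_{x,j})/q_x(y_{x,j})-1$. Then
\begin{align*}
P_w^{\mm}=P_q^{\mm}\prod_\iota(1+f_\iota)=P_q^{\mm}\sum_{\mathcal I}\prod_{\iota\in\mathcal I}f_\iota,
\end{align*}
where $\mathcal I$ ranges over all sets of indices. Under $P_q^{\mm}$, the $f_\iota$ are independent and have mean zero, so the products for different sets $\mathcal I$ are orthogonal. By \eqref{eq:chi}, the variances $v_\iota$ of the $f_\iota$ sum to at most $36SA$.

Keep only the terms with $|\mathcal I|\le k$, where $k=\lceil104SA+2\log(1/\eta)\rceil$. By the Cauchy--Schwarz inequality, the square of the resulting $\ell_1$ error is at most
\begin{align*}
\sum_{|\mathcal I|>k}\prod_{\iota\in\mathcal I}v_\iota\le2^{-k}\prod_\iota(1+2v_\iota)\le2^{-k}e^{72SA}\le\eta^2.
\end{align*}
For fixed $q$, the truncated sum is a polynomial of degree at most $k$ in the $SA$ entries of $w$, with coefficients in $\R^{\Omega_{\mm}}$. These coefficients span a space of dimension at most
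\begin{align*}
\binom{k+SA}{SA}\le2^{k+SA}\le2^{106SA}\eta^{-2}.
\end{align*}
The sum of these spaces over all grid models is the required subspace.

\section{Proof of Lemma~\ref{lm:code}}\label{ap:code}
Let $\eta=\eps/(10|\cM|)$. For each $\mm\in\cM$, let $\mathcal L_{\mm}$ be the subspace from Lemma~\ref{lm:dim}, equipped with the $\ell_1$ norm. A function $g:\Omega_{\mm}\to[0,1]$ defines a linear functional of norm at most one on $\mathcal L_{\mm}$. By the usual volume bound, the unit ball of the dual space can be partitioned into at most $(3/\eta)^{\dim\mathcal L_{\mm}}$ cells of diameter at most $2\eta$.

Suppose that $g$ and $g'$ fall in the same cell. Given $w$, choose $Q\in\mathcal L_{\mm}$ with $\|P_w^{\mm}-Q\|_1\le\eta$. Then
\begin{align*}
|\E_w[g]-\E_w[g']|\le\eta+|\langle Q,g-g'\rangle|\le\eta+2\eta(1+\eta)\le5\eta.
\end{align*}

Call $\psi$ and $\phi$ equivalent if $g_{\psi,\mm}$ and $g_{\phi,\mm}$ fall in the same cell for every $\mm$. In that case $|F_\psi(w)-F_\phi(w)|\le5\eta|\cM|n=\eps n/2$ for all $w$. Choose one representative $\phi$ of each equivalence class, and let $\Psi$ consist of the strategies $\phi^+$.

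Given a belief $\pi$, let $\psi$ be optimal for it and let $\phi$ represent the class of $\psi$. By \eqref{eq:sandwich}, $J(\phi^+,w)\le J(\psi,w)+\eps n$ for all $w$. Integrating gives $J(\phi^+,\pi)\le J^*_\on(\pi)+\eps n$. Finally,
\begin{align*}
\log|\Psi|\le\log(3/\eta)\sum_{\mm\in\cM}\dim\mathcal L_{\mm}\le C^{SA}(|\cM|/\eps)^3\sum_{\mm\in\cM}D(\mm).
\end{align*}

\section{Proof of Theorem~\ref{th:on}}\label{ap:thon}
\paragraph{Lower bound.}
Arrange the observations $1,\dots,S-1$ in a directed cycle, make $S$ absorbing, and let $X_1=1$. On the cycle, the estimate $1$ advances one step and every other estimate leads to $S$. The observations on the cycle are renewable, and $S$ is terminal.

Apply Lemma~\ref{lm:table} with $\sR=\{1,\dots,S-1\}$, $x^*=1$, $p=1$ and
\begin{align*}
m=\Big\lfloor\frac{n}{64(S-1)}\Big\rfloor\ge\frac{n}{128(S-1)}.
\end{align*}
The survey makes $m$ laps, and the terminal observation is never more than one round away. We obtain $B_\on(\eps)\ge2^{-8}(2^{-30}n/d)^{d/2}\ge(cn/d)^{d/2}$.

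\paragraph{A substitute for the loss.}
The next two estimates hold for any problem and any $\eps\in(0,1)$, and they are used again in Appendix~\ref{ap:class}. Let $m_0=\lceil16SA/\eps^2\rceil$, and let $\hat w_x$ be the empirical distribution of the first $m_0$ entries of stack $x$. Then
\begin{align}\label{eq:emp}
\E_w\|\hat w-w\|\le\Big(\sum_x\frac A4\,\E_w\|\hat w_x-w_x\|_2^2\Big)^{1/2}\le\sqrt{\frac{SA}{4m_0}}\le\frac\eps8.
\end{align}
Run an online strategy $\psi$. Let $\tau\le n+1$ be a stopping round, meaning that for $i\le n$ the event $\{\tau=i\}$ is determined by $(X^i,Y^{i-1})$. Define
\begin{align*}
G\deq\sum_{i<\tau}\ell(X_i,Y_i,\wh Y_i)+V_\tau(\hat w,X_\tau)\in[0,n].
\end{align*}
Given the history up to $X_\tau$, the expected remaining loss of $\psi$ is at least $V_\tau(w,X_\tau)$. With \eqref{eq:lip} and \eqref{eq:emp}, this gives
\begin{align}\label{eq:G}
\E_w[G]\le J(\psi,w)+\eps n/8.
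\end{align}

\paragraph{Upper bound.}
Let $\tau$ be the first round before which every observation has been visited at least $m_0$ times, or $n+1$ if there is no such round. If $\tau\le n$, the learner knows $\hat w$ in round $\tau$. Let $\psi^+$ follow $\psi$ before $\tau$ and then use an optimal Markov strategy for $\hat w$. By \eqref{eq:lip} and \eqref{eq:emp},
\begin{align}\label{eq:Gplus}
J(\psi^+,w)\le\E_w[G]+\eps n/8.
\end{align}

Let $\nu_x$ be the number of visits to $x$ before round $\tau$. Then $\sum_x\nu_x\le n$, and some observation has $\nu_x\le m_0$. Let $x_0$ be the first such observation in a fixed order. With $b=\lceil n/S\rceil\ge A$, assign to the run the allocation
\begin{align*}
m_{x_0}=m_0,\qquad m_x=b\,(1+\lfloor\nu_x/b\rfloor)\quad\text{for }x\ne x_0.
\end{align*}
Thus $m_x\ge\nu_x$ for all $x$. Let $\cM$ be the set of allocations obtained in this way from all possible count vectors. Since $\sum_x\lfloor\nu_x/b\rfloor\le S$, we have $|\cM|\le S\,4^S\le8^S$.

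Fix $\mm\in\cM$ and the randomness of the transitions. The variable $G\,\I\{\text{the run is assigned }\mm\}$ depends only on the first $m_x$ entries of each stack $x$. Indeed, if the run requests any further entry before $\tau$, the indicator is zero. Otherwise these entries determine the run up to $\tau$, and they also determine $\hat w$ when $\tau\le n$. Divide this variable by $n$ and average over the randomness of the transitions to obtain $g_{\psi,\mm}$. Then $F_\psi(w)=\E_w[G]$, so \eqref{eq:G} and \eqref{eq:Gplus} imply \eqref{eq:sandwich}.

For each $\mm\in\cM$, we have $\sum_{x\ne x_0}m_x\le(S-1)b+n\le3n$. The inequality of arithmetic and geometric means gives
\begin{align*}
D(\mm)\le\Big(\frac{17S}{\eps^2}\Big)^{(A-1)/2}\Big(\frac{3n}{(S-1)A}\Big)^{d/2}\le C^{SA}\eps^{-(A-1)}\Big(\frac nd\Big)^{d/2}.
\end{align*}
The upper bound now follows from Lemma~\ref{lm:code} and $SA\le4d$.

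\section{Proof of Theorem~\ref{th:class}}\label{ap:class}
\paragraph{Lower bound.}
Take a directed walk $x_1,\dots,x_l$ with $P_{X_1}(x_1)>0$ whose set $\sR$ of renewable observations has size $\kappa$. By shortening the walk, we may assume that $x^*=x_l$ is renewable. Choose estimates $a_j$ with $K(x_{j+1}|x_j,a_j)>0$, and put
\begin{align*}
p=P_{X_1}(x_1)\prod_{j<l}K(x_{j+1}|x_j,a_j).
\end{align*}

The survey tries to follow this walk. At a position $j$ where $x_j$ is renewable, it first makes $m$ returns to $x_j$, using (F1). At every position $j<l$ it then makes the estimate $a_j$. It stops and fails if $X_1\ne x_1$, or as soon as one of these steps does not lead to $x_{j+1}$. It succeeds with probability $p$, and its expected length is at most $C_1(m+1)$ for some $C_1$ that depends only on the kernel and the walk.

Take $m=\lfloor pn/(64C_1)\rfloor-1$. For large $n$, both conditions of Lemma~\ref{lm:table} hold, the second by (F3). Hence $B_\on(\eps)=\Omega(n^{\kappa(A-1)/2})$ for all $\eps\le\eps_0\deq p/32$.

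\paragraph{Upper bound.}
Define $m_0$, $\hat w$ and $G$ as in Appendix~\ref{ap:thon}, but now let $\tau$ be the first round with a terminal observation, or $n+1$ if there is none. Inequality \eqref{eq:G} still holds.

The strategy $\psi^+$ follows $\psi$ before $\tau$. It then visits every observation in the terminal class of $X_\tau$ at least $m_0$ times and returns to $X_\tau$. By (F3), this tour has expected length at most a number $C_2$ that does not depend on $n$, $w$ or $\psi$. After the tour, $\hat w$ is known on the class, and this is the only part of $\hat w$ on which $V_\tau(\hat w,X_\tau)$ depends.

Next, $\psi^+$ runs a Markov strategy that is optimal for $\hat w$ over $n+1-\tau$ rounds from $X_\tau$. Starting it late does not change its law, because the kernel is stationary. Cutting it or the tour off at the horizon cannot increase the loss, because $\ell\ge0$. So \eqref{eq:lip} and \eqref{eq:emp} give
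\begin{align}\label{eq:tour}
J(\psi^+,w)\le\E_w[G]+\eps n/8+C_2.
\end{align}

With $\rho$ from (F2), choose a constant $m_1\ge m_0$ such that $S\rho^{m_1}\le\eps/16$, and let $n>m_1$. Let $E$ be the event that no fleeting observation is visited more than $m_1$ times before $\tau$. For fixed $w$, the revealed quantities only serve to randomize the strategy. Hence (F2) gives $\PP_w[E^c]\le\eps/16$.

For each set $\sR$ of at most $\kappa$ renewable observations, let $\mm(\sR)$ be the allocation that equals $n$ on $\sR$ and $m_1$ elsewhere. These allocations form $\cM$. Let $E_{\sR}$ be the event that $E$ occurs and that the set of renewable observations visited before $\tau$ is exactly $\sR$. By the definition of $\kappa$, these events partition $E$ up to a null set.

No terminal observation is visited before $\tau$. Thus, for fixed transition randomness, a run that requests a stack entry outside $\mm(\sR)$ before $\tau$ is not in $E_{\sR}$. The entries inside $\mm(\sR)$ also determine $\hat w$, so they determine $G\,\I\{E_{\sR}\}$. Let $g_{\psi,\mm(\sR)}$ be the average of $G\,\I\{E_{\sR}\}/n$ over the transition randomness. Then
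\begin{align*}
\E_w[G]-\eps n/16\le F_\psi(w)=\E_w[G\,\I\{E\}]\le\E_w[G].
\end{align*}
Together with \eqref{eq:G} and \eqref{eq:tour}, this gives \eqref{eq:sandwich} once $n\ge16C_2/\eps$. There are at most $2^S$ allocations, and each has $D(\mm(\sR))=O(n^{\kappa(A-1)/2})$. Lemma~\ref{lm:code} completes the proof.

\end{document}
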